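# On Controlling a Network of Replicator Dynamics Through One Shared Payoff Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of populations is usually steered to a pattern of actions by giving different incentives to different nodes. We study what can be done without targeting. Here, $N$ populations play the same $m$-action matrix game with their neighbors and follow the replicator equation. A planner, who knows the network and observes its state, can only add nonnegative time-varying gains to the shared payoff matrix. We determine the reachable set of every interior state on every weighted directed network. Almost every state can be steered arbitrarily close to any target if and only if the weight matrix is nonsingular and, when $m=2$, no two nodes are twins. We then design an adaptive-gain controller that needs no knowledge of the payoffs. On every network and from almost every state, it selects any prescribed strict Nash equilibrium, with gains that vanish after a finite time. For $m=2$, the initial state must order twins as the target does. Finally, for a known game on an unweighted undirected graph with nonsingular adjacency matrix, we bound the steering time under gains bounded independently of $N$. Outside a fraction $\delta$ of the states, it is polynomial in $N$, the condition number of the network, and $\log(1/\delta)$.

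## I. Introduction

Evolutionary game theory describes how large populations revise their actions in response to payoffs [1]. A central control problem is to lead a population to a desired equilibrium by changing those payoffs. Zino, Ye, Rizzo, and Calafiore [2] showed that, for one population with two actions, an adaptive gain on an entry of the payoff matrix does this with little information on the game. Later work treats mixed targets [3] and logit dynamics [4]. Networked populations and larger games are among the questions left open in [2].

On a network [5], a game may have exponentially many equilibria, in which different nodes take different actions. Existing methods intervene at selected nodes [6], [7], or assign a separate input to each node [8]. Uniform rewards have been used to spread a single action [6] or to regulate aggregate shares [9]. Targeting, however, may be impractical or prohibited, and it is natural to ask how much is lost without it.

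Known controllability results do not answer this question. Sufficient Lie-algebraic conditions are available for replicator systems [10] and for several learners steered by one player [11]. Equitable partitions are a classical source of invariant subspaces [12] and obstruct the control of linear networks [13], although almost all graphs are linearly controllable by one broadcast input [14]. Agrachev and Letrouit [15] proved that symmetry is the only obstruction for *generic* equivariant vector fields. These works neither identify the reachable sets of the networked replicator equation nor bound its steering time.

In this paper, we let the planner act only on the entries of the payoff matrix shared by all nodes. With two actions, this amounts to two scalar inputs for $N$ state variables. We obtain three results.

1. We describe every reachable set exactly (Theorem 1). For almost every initial state, the closure of this set is restricted only by linear conservation laws, which arise when the weight matrix is singular, and by the order of twin nodes when $m=2$.
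2. We select any strict Nash equilibrium of an unknown game by temporary gains, on every network and from almost every initial state, subject to the condition on twins (Theorem 2). For two-action coordination games on networks without self-loops, that condition always holds.
3. For a known game on an unweighted undirected graph with nonsingular adjacency matrix, we steer between most mutually reachable states with bounded gains, in time polynomial in the size and condition number of the network (Theorem 3). On almost all graphs, this time is polynomial in $N$.

Unlike the controller of [2], ours may use all entries of the matrix. It also requires knowledge of the network and of the state of each node.

The mechanism is the following. A flat reward shifts the log-odds of all nodes equally. If these log-odds are far apart, the planner can shift them so that, up to a small error, exactly the nodes above a chosen threshold use a given action. A reward for *meeting* that action then reaches only their neighbors. The state of a node thus serves as its address. The main technical step is to create such addresses quickly, even on highly symmetric graphs.

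## II. Model and Preliminaries

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_U$ for the indicator of a set $U$, and $e_k$ for the $k$th basis vector. The largest absolute entry of a vector or matrix is $|\cdot|$, and $a^+=\max\{a,0\}$. The function $\sigma(s)=1/(1+e^{-s})$ acts on vectors entrywise.

### A. Matrix game on a network

There are $N\ge2$ nodes and $m\ge2$ actions. The network is a nonnegative matrix $W\in\mathbb R^{N\times N}$ with $W\mathbf 1=\mathbf 1$. For an unweighted undirected graph without loops or isolated nodes, we take $W_{ij}=1/d_i$ on edges and $0$ elsewhere, where $d_i$ is the degree of $i$.

Let $x_{ik}$ be the fraction of population $i$ that uses action $k$. The state $X=(x_{ik})$ lies in the set $\Omega$ of positive $N\times m$ matrices with unit row sums. Under a payoff matrix $A\in\mathbb R^{m\times m}$, the reward for action $k$ at node $i$ is
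$$r_{ik}(X,A)=(WXA^\top)_{ik}.$$
A *pure profile* is a matrix $Z$ with rows $e_{z_i}^\top$. It is a Nash equilibrium (NE) of $A$ if $r_{iz_i}(Z,A)\ge r_{ik}(Z,A)$ for all $i$ and all $k\ne z_i$. It is a *strict* NE if these inequalities are strict.

### B. Evolutionary dynamics

The populations follow the networked replicator equation [5]
$$\dot x_{ik}=x_{ik}\Big(r_{ik}-\sum_l x_{il}r_{il}\Big).$$
The log-odds $Y_{ik}=\log(x_{ik}/x_{im})$, $k<m$, identify $\Omega$ with $\mathbb R^{N\times(m-1)}$. They satisfy
$$\dot Y=f_A(Y),\qquad f_A(Y)_{ik}=\sum_l(A_{kl}-A_{ml})(WX)_{il}.\tag{1}$$
The field $f_A$ is analytic, bounded, and globally Lipschitz. It is linear in $A$ and vanishes for $A=\mathbf 1\mathbf 1^\top$. A *flat reward* $A=b\mathbf 1^\top$ translates all rows of $Y$ by the same vector.

For $m=2$, the state is a vector $y\in\mathbb R^N$, and (1) becomes
$$\dot y=u\,W\sigma(y)+v\mathbf 1,\tag{2}$$
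with $u=A_{11}-A_{12}-A_{21}+A_{22}$ and $v=A_{12}-A_{22}$. Coordination games have $u>0$.

### C. Equitable partitions

For a partition $P$ of the nodes, let $V_P\subseteq\mathbb R^N$ be the space of vectors constant on its classes. Let $\mathcal V_P$ and $\mathcal W$ be the spaces of $N\times(m-1)$ matrices whose columns lie in $V_P$ and in the range of $W$, respectively.

The partition is *equitable* if $WV_P\subseteq V_P$, and *discrete* if all its classes are singletons. Nodes $i\neq j$ are *twins* if $W_{il}=W_{jl}$ for all $l\notin\{i,j\}$. Equivalently, the partition that joins only $i$ and $j$ is equitable.

The spaces $\mathcal V_P$ with $P$ equitable are closed under intersection. Hence each $Y$ lies in a smallest one, whose partition we denote by $P(Y)$. The next fact is standard in the theory of synchrony [12].

**Proposition 1.** Along any solution of (1), with $A$ possibly time-varying, the partition $P=P(Y(t))$ is constant and $Y(t)\in Y(0)+W\mathcal V_P$. If $m=2$, the sign of $y_i-y_j$ is constant for all twins $i,j$.

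*Proof.* If $Q$ is equitable and $Y\in\mathcal V_Q$, then $f_A(Y)\in W\mathcal V_Q\subseteq\mathcal V_Q$. By uniqueness of solutions, $\mathcal V_Q$ is invariant forward and backward in time. All three claims follow. ∎

## III. Problem Formalization

The planner replaces the nominal payoff matrix $\hat A$ by
$$A(t)=\hat A+G(t),\tag{3}$$
where the *gain matrix* $G(t)$ is piecewise continuous, entrywise nonnegative, and the same for all nodes. Let $\mathcal R(Y)$ be the set of states reachable from $Y$ in finite time. A *schedule* is a piecewise constant signal $\bar A(t)$ on a finite interval, with $|\bar A(t)|\le1$.

**Lemma 1.** The trajectory of (1) under any schedule can be produced by gains in $[0,2|\hat A|+2]$. Every schedule can be undone by a schedule of equal duration.

*Proof.* Take $G=\bar A-\hat A+(|\hat A|+1)\mathbf 1\mathbf 1^\top$. A schedule of duration $T$ is undone by $-\bar A(T-t)$. ∎

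Flat rewards alone are not enough to select equilibria.

**Example 1.** Let $\hat A$ be the $2\times2$ identity, played on the two disjoint edges $\{1,2\}$ and $\{3,4\}$. Suppose that $y_1>y_3$ and $y_2>y_4$ initially. Under flat rewards, or any gains that keep $u\ge0$, both edges obey the same cooperative system, so this order persists. The strict NE $z=(2,2,1,1)$ is then never approached.

We consider three problems. The second is the network version of the two problems posed in [2].

**Problem 1.** Determine $\mathcal R(Y)$ for every $W$ and $Y$.

**Problem 2.** Given a pure profile $Z$, design a feedback independent of $\hat A$ such that $X(t)\to Z$ and $G(t)$ converges, with limit $0$ if $Z$ is an NE of $\hat A$.

**Problem 3.** Bound the time needed to steer the network with bounded gains.

## IV. Main Results

### A. Reachable states

We first show that Proposition 1 lists every obstruction. We use the orbit theorem [16], [17, Ch. 5]. Given a family of complete analytic vector fields, the points obtained from a given point by finitely many forward and backward flows form a connected immersed analytic submanifold, called its orbit. The push-forward of any field of the family by any such composition of flows is tangent to the orbit.

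We also use the linear independence of shifted sigmoids, an idea familiar from the controllability of recurrent neural networks [18].

**Theorem 1.** For every $W$, $\hat A$, and $Y$, the set $\mathcal R(Y)$ is the connected component containing $Y$ of
$$\mathcal S(Y)=\{Y'\in Y+W\mathcal V_{P(Y)}:\ P(Y')=P(Y)\}.$$
Each of its points is reached by a schedule.

*Proof.* Let $\mathcal O$ be the orbit of $Y$ under the fields $f_A$ with $|A|\le1$. By Lemma 1 and Proposition 1, $\mathcal O\subseteq\mathcal R(Y)$, and $\mathcal R(Y)$ lies in the stated component. The set $\mathcal S(Y)$ is a disjoint union of orbits, and $\mathcal S(Y')=\mathcal S(Y)$ for each of its points $Y'$. It therefore suffices to prove, for arbitrary $Y$, that $\mathcal O$ is open in $Y+W\mathcal V_{P(Y)}$.

Let $Q$ be the partition that joins two nodes when their rows agree at every point of $\mathcal O$. By analyticity, any other two rows agree only on a closed nowhere dense subset of $\mathcal O$. Hence there is $Y'\in\mathcal O$ whose rows are different for different classes of $Q$.

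Flat rewards generate all translations by $\mathbf 1s^\top$, $s\in\mathbb R^{m-1}$. Push the field of $A=e_ke_m^\top$, $k<m$, forward by these translations. This shows that the tangent space of $\mathcal O$ at $Y'$ contains $W\xi(s)e_k^\top$, where
$$\xi_i(s)=\Big(1+\sum_{l<m}e^{Y'_{il}}e^{s_l}\Big)^{-1}.$$

The vectors $\xi(s)$ span $V_Q$. Otherwise, there would be a nontrivial relation
$$\sum_{C\in Q}\frac{c_C}{1+\beta_C^\top t}=0$$
for all positive vectors $t$, with distinct positive vectors $\beta_C$. This would be an identity of rational functions. The hyperplanes $1+\beta_C^\top t=0$ are distinct, and approaching a point that lies on just one of them gives $c_C=0$, a contradiction.

The tangent space thus contains $W\mathcal V_Q$. Since $\mathcal O\subseteq\mathcal V_Q$, the partition $Q$ is equitable, and so $\mathcal V_{P(Y)}\subseteq\mathcal V_Q$. Conversely, $\mathcal O\subseteq\mathcal V_{P(Y)}$ and the definition of $Q$ give $\mathcal V_Q\subseteq\mathcal V_{P(Y)}$. Hence $Q=P(Y)$, and $\mathcal O$ has full dimension in $Y+W\mathcal V_{P(Y)}$. It is therefore open there. ∎

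Call $Y$ *generic* if it lies in no proper subspace of the form $\mathcal V_Q$ or $\mathcal V_Q+\mathcal W$ with $Q$ equitable. This excludes a finite union of proper subspaces. Define the convex set $\mathcal C(Y)$ as $Y+\mathcal W$ if $m\ge3$. If $m=2$, define it as the part of $Y+\mathcal W$ in which all twins are ordered as in $Y$.

**Corollary 1.** For generic $Y$,
$$\mathcal R(Y)=\{Y'\in\mathcal C(Y):P(Y')\text{ is discrete}\},$$
and this set is open and dense in $\mathcal C(Y)$. It is dense in the whole state space if and only if
$$W\text{ is nonsingular, and either }m\ge3\text{ or there are no twins.}\tag{4}$$

*Proof.* The displayed set contains $\mathcal R(Y)$ and lies in $\mathcal S(Y)$. It is obtained from $\mathcal C(Y)$ by removing the spaces $\mathcal V_Q$ with $Q$ equitable and not discrete.

If such a space meets $Y+\mathcal W$, genericity implies that $\mathcal V_Q+\mathcal W$ is the whole space. The intersection then has codimension $(m-1)(N-\#Q)$ in $Y+\mathcal W$. This equals $1$ only when $m=2$ and $Q$ joins one pair of twins, in which case $\mathcal V_Q$ misses $\mathcal C(Y)$.

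Removing finitely many affine subspaces of codimension at least $2$ from a relatively open convex set leaves a connected, open, dense subset. Theorem 1 now gives the result. ∎

### B. Equilibrium selection

Let $Z$ be a strict NE of at least one matrix $H$. Such an $H$ can be found from $W$ and $Z$ by linear programming, and we may assume $H\ge0$ by adding a constant to its entries. For $k\ne z_i$, define
$$\ell_{ik}=\log\frac{x_{iz_i}}{x_{ik}},\qquad h_{ik}(X)=r_{iz_i}(X,H)-r_{ik}(X,H).$$
Define $a_{ik}(X)$ in the same way as $h_{ik}(X)$, with $\hat A$ in place of $H$. Let $\ell=\min_{i,k}\ell_{ik}$. Choose $b,\mu>0$ such that all $h_{ik}(X)\ge\mu$ whenever $\ell\ge b$.

For $m=2$, call the initial state *compatible* with $Z$ if $y_i(0)>y_j(0)$ for all twins with $z_i=1$ and $z_j=2$. For $m\ge3$, every state is compatible.

**Lemma 2.** From a generic compatible state, some schedule reaches the open set $\{\ell>b\}$.

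*Proof.* Let $\Xi\in\mathcal W$ be the right-hand side of (1) at $A=H$ and $X=Z$. Along the ray $Y(0)+t\Xi$, $t\geq0$, each $\ell_{ik}$ grows with slope $h_{ik}(Z)>0$.

If $m=2$, twins with equal actions have $\Xi_i=\Xi_j$, while twins with $z_i=1$ and $z_j=2$ have $\Xi_i>0>\Xi_j$. For every $m$, the ray therefore stays in $\mathcal C(Y(0))$. Corollary 1 completes the proof. ∎

Fix such a schedule $\bar A(\tau)$, $\tau\in[0,T]$, and let $\bar Y(\tau)$ be its trajectory. Choose $\varepsilon>0$ so that $\ell>b$ within distance $\varepsilon$ of $\bar Y(T)$. Let $\lambda$ be a common Lipschitz constant of the fields $f_A$ with $|A|\le1$, and set $\rho=\varepsilon e^{-\lambda T}$.

The controller has two stages, each with one scalar gain of the type used in funnel control [19]. The first stage runs the schedule on an adaptive clock, starting at $\tau(0)=0$:
$$G=g\big(\bar A(\tau)+\mathbf 1\mathbf 1^\top\big),\qquad \dot\tau=g,\qquad g=\frac1{\rho-e^{-\lambda\tau}|Y-\bar Y(\tau)|}.\tag{5}$$
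The second stage starts at the time $t_1$ at which $\tau=T$:
$$G=gH,\qquad g=\Big(\frac1p-1\Big)^+,\qquad p=\ell-b-\log(1+t-t_1).\tag{6}$$
The design uses only $W$, $Z$, and $X(0)$.

**Theorem 2.** Let $W$ be any network, let $Z$ be a strict NE of some matrix $H\ge0$, and let the initial state be generic and compatible with $Z$. For every $\hat A$, the controller (5)–(6) is defined for all $t\geq0$, has bounded gains, and achieves
$$X(t)\to Z,\qquad G(t)\to\gamma^+H,\qquad \gamma=\max_{i,\;k\ne z_i}\frac{-a_{ik}(Z)}{h_{ik}(Z)}.$$
In particular, $G(t)\to0$ if $Z$ is an NE of $\hat A$. If $Z$ is a strict NE of $\hat A$, then $G(t)=0$ for all large $t$.

*Proof.* In the first stage, $\dot Y=f_{\hat A}(Y)+gf_{\bar A(\tau)}(Y)$. Fix $c>\sup|f_{\hat A}|$. The weighted error $E=e^{-\lambda\tau}|Y-\bar Y(\tau)|$ satisfies $E(0)=0$ and $\dot E\le c$ almost everywhere.

Let $[0,t_1)$ be the maximal interval on which $E<\rho$ and $\tau<T$. Since $g\ge1/\rho$ and $\int_0^{t_1}g\,dt\le T$, the time $t_1$ is finite, and $Y$ and $\tau$ have limits there. If $E$ tended to $\rho$, we would have $\rho-E(t)\le c(t_1-t)$, which makes $\int g\,dt$ infinite. Thus $g$ is bounded, $\tau(t_1)=T$, and $|Y(t_1)-\bar Y(T)|<\varepsilon$. In particular, $p(t_1)>0$.

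In the second stage, let $p_{ik}=\ell_{ik}-b-\log(1+t-t_1)$, so that $p=\min p_{ik}$. Then
$$\dot p_{ik}=a_{ik}(X)+g\,h_{ik}(X)-\frac1{1+t-t_1}.$$
While $p>0$, we have $h_{ik}(X)\ge\mu$. All these derivatives are therefore positive when $p$ is small enough. Hence $p$ stays bounded away from $0$, the gain is bounded, and $\ell\to\infty$. This proves $X\to Z$ and gives
$$\dot p_{ik}=h_{ik}(Z)(g-\gamma_{ik})+o(1),\qquad \gamma_{ik}=-a_{ik}(Z)/h_{ik}(Z).\tag{7}$$

If $\gamma<0$, every $p_{ik}$ tends to infinity, so $g=0$ eventually. In general, fix $\nu>0$. At large times, $p$ increases at rate at least $\mu\nu/2$ whenever $g\ge\gamma^++\nu$. Hence $\limsup g\le\gamma^+$.

It remains to bound $g$ from below when $\gamma>0$. Integrate (7) for a pair with $\gamma_{ik}=\gamma$. Since $p_{ik}>0$, the time average of $g$ has lower limit at least $\gamma$. Every $p_{ik}$ with $\gamma_{ik}<\gamma$ therefore tends to infinity and eventually ceases to affect $g$. For $0<\nu<\gamma$, the remaining $p_{ik}$ decrease at rate at least $\mu\nu/2$ at all large times at which $g\le\gamma-\nu$. Hence $\liminf g\ge\gamma$. ∎

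**Remark 1.** Compatibility is necessary, by Proposition 1. The assumption on $Z$ is necessary up to strictness. Indeed, if $X\to Z$ and $G\to\bar G$, then $Z$ is an NE of $\hat A+\bar G$, since otherwise some $\ell_{ik}$ would tend to $-\infty$.

**Remark 2.** Suppose that $m=2$ and $W$ has zero diagonal. Twins with $z_i=1$ and $z_j=2$ satisfy $(WZ)_{i1}-(WZ)_{j1}=-W_{ji}\le0$. This is impossible at a strict NE with $u>0$. Thus *every* strict NE of a coordination game, including the one in Example 1, can be selected from every generic state.

**Remark 3.** The analysis of (5) uses only that the nominal field is bounded. Under (4), this stage can therefore take any generic state into any prescribed open set, even if each node has its own unknown, bounded, time-varying nominal rewards.

### C. Steering time

Theorem 1 gives no bound on the duration of a schedule. We now consider unweighted undirected graphs with nonsingular adjacency matrix. Let $\kappa$ be the reciprocal of the smallest modulus of an eigenvalue of $W$. Since the largest modulus is $1$, we call $\kappa$ the condition number of the network.

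**Theorem 3.** For each $m\ge2$, there is a constant $C$ with the following property. For every such graph and every $\delta\in(0,1)$, there is a set $\Omega_\delta\subseteq\Omega$ of relative volume at least $1-\delta$ in which any two states are joined by a schedule of duration at most
$$\big(N+\kappa+\log(1/\delta)\big)^C,$$
provided that, when $m=2$, they order all twins alike.

By Lemma 1, a planner who knows $\hat A$ can implement this schedule with gains at most $2|\hat A|+2$.

To prepare the proof, set
$$\Gamma=\lceil C_0(N+\kappa+\log(1/\delta))\rceil,$$
where $C_0$ is sufficiently large in terms of $m$. A quantity is *polynomial* if it is bounded by a power of $\Gamma$ whose exponent depends only on $m$.

Let $\pi_i=d_i/\sum_jd_j\ge N^{-2}$, and let $\|\cdot\|$ be the norm of the inner product $\langle a,b\rangle=\sum_i\pi_ia_ib_i$. Then $\|a\|\le|a|\le N\|a\|$. The matrix $W$ is self-adjoint for this inner product and has norm $1$.

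Write $y^{(k)}_i=\log(x_{ik}/(1-x_{ik}))$ and $y=y^{(1)}$. A payoff matrix with first row $(u+v,v,\dots,v)$ and all other rows zero makes $y$ obey (2). It leaves all columns of $Y$ except the first unchanged.

A *pulse* $(s,t)$ shifts $y$ by $-s\mathbf 1$, applies $(u,v)=(\operatorname{sign}t,0)$ for time $|t|$, and shifts back. It lasts $2|s|+|t|$, and its effect is the time-$t$ flow of
$$F_s(y)=W\sigma(y-s\mathbf 1).$$
Pulses preserve volume, because $W$ has zero diagonal. If the entries of $y$ are far from $s$, then $F_s(y)$ is exponentially close to $W\mathbf 1_U$, where $U=\{i:y_i>s\}$.

Call a vector *spread* if its entries are pairwise at least $\Gamma$ apart. The next lemma creates the addresses described in the Introduction.

**Lemma 3.** Outside a set of volume at most $e^{-\Gamma}$, every $y\in[-\Gamma,\Gamma]^N$ can be steered by shifts and pulses, in polynomial time, to a spread vector with entries bounded by $B=\Gamma^{16}$.

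*Proof.* Let $\psi(r)=r^2/2$ for $|r|\le\Gamma^6$, and $\psi(r)=\Gamma^6|r|-\Gamma^{12}/2$ otherwise. This function is convex, and $\psi'$ is $1$-Lipschitz. Define
$$\Phi(y)=\sum_{i,j}\pi_i\pi_j\psi(y_i-y_j)-\Gamma^{-9}\|y\|^2 .$$
We have $\Phi(y)\le2\Gamma^6\|y\|-\Gamma^{-9}\|y\|^2\le\Gamma^{21}$. The set $K=\{\Phi\ge-1\}$ contains $[-\Gamma,\Gamma]^N$, and its points satisfy $\|y\|\le3\Gamma^{15}$ and $|y|\le B$.

We construct a move of polynomial duration that raises $\Phi$ by at least $\Gamma^{-9}$. It is defined at every $y\in K$ that is not spread, except on a very small set.

Sort the entries of $y$ and cut at every gap of length at least $\Gamma$. This gives a non-discrete partition $P$ into clusters of diameter at most $N\Gamma$. The space $V_P$ is spanned by $\mathbf 1$ and the indicators of the sets $U$ of nodes above a cut.

*Step 1: a single pulse.* Suppose that, for one of these sets, $w=W\mathbf 1_U$ has $w_i\ne w_j$ at a pair with $|y_i-y_j|\le\Gamma^6-1$. The entries of $w$ are fractions in $[0,1]$ with denominators at most $N$, so $N^{-2}\le|w_i-w_j|\le1$. By convexity of $\psi$,
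$$\Phi(y+w)+\Phi(y-w)-2\Phi(y)\ge2\pi_i\pi_j(w_i-w_j)^2-2\Gamma^{-9}\ge4\Gamma^{-9}.$$
Let $s$ be an integer nearest the midpoint of the gap below $U$. The pulses $(s,\pm1)$ end within $e^{-\Gamma/3}$ of $y\pm w$. The gradient of $\Phi$ is polynomially bounded there, so one of the two pulses raises $\Phi$ by at least $\Gamma^{-9}$. This pulse is the move.

*Step 2: the remaining case.* Suppose that there is no such set and pair. Let $Q$ be the coarser partition obtained by cutting only at gaps longer than $\Gamma^6-1$. Then
$$WV_P\subseteq V_Q\subseteq V_P.$$
Since $W$ is nonsingular, these spaces coincide. Thus $P$ is equitable, and all gaps between its clusters exceed $\Gamma^6-1$.

Let $\Pi$ be the orthogonal projection onto $V_P$, which averages over each cluster. It commutes with $W$. Put
$$L=-W(I-\Pi).$$
This operator is self-adjoint, has norm at most $1$, and satisfies $\Pi L=0$ and $\|L\Delta\|\ge\|(I-\Pi)\Delta\|/\kappa$. Since $W$ and $\Pi$ have nonnegative entries and $\operatorname{tr}W=0$,
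$$\operatorname{tr}L=\operatorname{tr}(W\Pi)\ge0.\tag{8}$$
As $L\neq0$, it has a unit eigenvector $\zeta\perp V_P$ with eigenvalue at least $1/\kappa$. We will imitate the flow of $L$, which widens the clusters and does not contract volume.

*Step 3: imitating $L$.* Round $\Pi y$ to a nearest integer vector $c\in V_P$. The vector $c$ determines $P$. Define the convex set
$$D_c=\{y':|\Pi y'-c|\le1,\ \|(I-\Pi)y'\|\le\Gamma^4\},$$
which contains $y$. Its points satisfy $|y'-c|\le\Gamma^5$ and $|y'|\le2B$.

Let $\eta=\Gamma^{-56}$. We claim that, for a fixed inverse power $\alpha\le\eta$ of $\Gamma$, there is a smooth map
$$\Theta(y')=y'+\alpha Ly'+\alpha R(y'),\qquad \|R\|,\ \|DR\|\le\eta\ \text{ on }D_c,\tag{9}$$
depending only on $c$, such that $\Theta(y')$ is reachable from $y'$ in polynomial time.

Number the clusters upward. Let $\bar y_a(y')$ be the mean on cluster $a$, and let $U_a$ be the union of the clusters numbered $a$ or higher. Then
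$$W\Pi y'=\bar y_1\mathbf 1+\sum_{a\ge2}(\bar y_a-\bar y_{a-1})W\mathbf 1_{U_a}.$$
Replace $W\mathbf 1_{U_a}$ by $F_{s_a}(y')$, where $s_a$ is midway between the corresponding values of $c$. On $D_c$, the error and its derivative are at most a polynomial times $e^{-\Gamma}$.

Next, for a mesh $\omega>0$ and $|r|\le2B$, comparison with the integral gives
$$\omega\sum_{s\in\omega\mathbb Z\cap[-3B,3B]}\sigma(r-s)=r+3B+O(\omega+e^{-B}).$$
The same error bound holds for the derivative in $r$. Applying $W$ approximates $Wy'$ by a combination of $\mathbf 1$ and the fields $F_s(y')$.

With $\omega$ a small inverse power of $\Gamma$, we have thus approximated $Ly'$, within $\eta/2$ in $C^1(D_c)$, by
$$b_0(y')\mathbf 1+\sum_\nu b_\nu(y')F_{s_\nu}(y').$$
There are polynomially many terms. The $b_\nu$ are affine, and their coefficients and the $s_\nu$ are polynomially bounded.

Define $\Theta(y')$ by a shift of size $\alpha b_0(y')$, followed by the pulses $(s_\nu,\alpha b_\nu(y'))$. All amplitudes are evaluated at the starting point $y'$. The fields $F_s$ and their first three derivatives are uniformly bounded in the maximum norm. Taylor expansion therefore shows that $\Theta$ differs from its first-order expansion in $\alpha$ by at most a polynomial times $\alpha^2$, in $C^1(D_c)$. A small enough inverse power $\alpha$ gives (9).

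*Step 4: the move and its gain.* Set $n=\Gamma^{36}/\alpha$. Iterate $\Theta$ from $y$ until the state first leaves $D_c$. If it is still inside after $n$ iterations, call $y$ *trapped*. Otherwise, these iterations form the move.

During the move, the projection onto $V_P$ changes by at most $n\alpha\eta=\Gamma^{-20}$ in norm. The exit must therefore occur through the constraint on $(I-\Pi)y'$. The norm of this component is at most $\Gamma^2$ initially and lies in $(\Gamma^4,2\Gamma^4]$ at exit.

For $\bar y\in V_P$ and $\xi\perp V_P$ with $\|\xi\|\le2\Gamma^4$, we have
$$\Gamma^{-2}\|\xi\|^2\le\Phi(\bar y+\xi)-\Phi(\bar y)\le\|\xi\|^2.\tag{10}$$
Indeed, the terms linear in $\xi$ cancel because $\xi$ has mean zero on each cluster. The upper bound follows from the Lipschitz bound on $\psi'$. For the lower bound, pairs within a cluster contribute in total at least $N^{-2}\|\xi\|^2$. The other remainders are nonnegative, and the penalty term costs $\Gamma^{-9}\|\xi\|^2$.

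The Lipschitz constant of $\Phi$ in this region is $O(\Gamma^6)$. By (10), the move raises $\Phi$ by at least $\Gamma^6-\Gamma^4-1\ge1$.

Moreover, $\Theta$ is injective on the convex set $D_c$, since $\|D\Theta-I\|\le2\alpha$. By (8) and (9),
$$\log\det D\Theta\ge-O(N\alpha\eta).$$
On the points with a given label $c$ and a given exit time, the move is thus injective and has Jacobian at least $1/2$.

*Step 5: few points are trapped.* We use a cone argument. Let
$$q(\Delta)=\langle\Delta,L\Delta\rangle-\|\Pi\Delta\|^2\le\|\Delta\|^2.$$
If $q(\Delta)>0$, then $\|\Pi\Delta\|\le\|(I-\Pi)\Delta\|$, and hence $\|L\Delta\|^2\ge\|\Delta\|^2/(2\kappa^2)$. If two points of $D_c$ differ by such a $\Delta$, their images differ by a vector $\Delta'$ with
$$q(\Delta')=q(\Delta)+2\alpha\|L\Delta\|^2+O(\alpha\eta)\|\Delta\|^2\ge(1+\alpha\Gamma^{-2})\,q(\Delta).$$

Suppose that two points differ by $t\zeta$ and both stay in $D_c$ for $n$ iterations. Since $q(t\zeta)\ge t^2/\kappa$ and $D_c$ has diameter at most $3\Gamma^4$, we obtain
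$$|t|\le\Gamma^5\exp(-\Gamma^{34}/4).$$
Apply Fubini's theorem along $\zeta$ and sum over the at most $(2B+3)^N$ labels $c$. The trapped set has volume at most
$$\Gamma^{O(N)}\exp(-\Gamma^{34}/4)\le\exp(-\Gamma^{34}/5).$$

*Step 6: iteration.* Break ties by a fixed rule, so that the moves define a Borel map $\Psi$. It has $\Gamma^{O(N)}$ pieces, indexed either by a pulse or by a label and an exit time. Each piece is injective with Jacobian at least $1/2$. Hence, for every Borel set $\mathcal E$,
$$\operatorname{vol}\Psi^{-1}(\mathcal E)\le e^{\Gamma^2}\operatorname{vol}\mathcal E.$$

Each move ends in $K$ and raises $\Phi$ by at least $\Gamma^{-9}$. Within $\Gamma^{31}$ moves, the state is therefore spread or trapped. The initial points that become trapped have volume at most
$$\sum_{j\le\Gamma^{31}}e^{j\Gamma^2}\exp(-\Gamma^{34}/5)\le e^{-\Gamma}.\qquad∎$$

Once the nodes have addresses, the planner can move the state in any direction.

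**Lemma 4.** Suppose that $|Y|$ is polynomially bounded and $y^{(k)}$ is spread for some $k$. Then every state $Y+\Delta$ with $|\Delta|\le\Gamma^{-4}$ is reached by a schedule of polynomial duration.

*Proof.* Let $U_j$ be the set of the $j$ nodes with the largest entries of $y^{(k)}$. For $j<N$, let $s_j$ be the midpoint of the gap below $U_j$. Let $s_N$ lie $\Gamma$ below the smallest entry.

Conjugating the flow of $A=e_le_k^\top$, $l<m$, by a flat reward on action $k$ produces the flow of $W\sigma(y^{(k)}-s_j\mathbf 1)e_l^\top$. Compose these flows for signed times $t=(t_{jl})$ with $\|t\|_1\le1$. Along these flows, $y^{(k)}$ changes by at most $2$. The endpoint is therefore $Y+Jt+E(t)$, where $E$ is continuous and
$$Jt=\sum_{j,l}t_{jl}W\mathbf 1_{U_j}e_l^\top,\qquad |E(t)|\le e^{-\Gamma/3}.$$

The map $J$ is inverted by applying $W^{-1}$ and taking consecutive differences. Thus $\|J^{-1}\Delta\|_1\le2mN^2\kappa|\Delta|\le\Gamma^3|\Delta|$. It follows that $t\mapsto J^{-1}(\Delta-E(t))$ maps the unit $\|\cdot\|_1$-ball into itself. Brouwer's theorem gives a fixed point, whose endpoint is $Y+\Delta$. ∎

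By repeated use of Lemma 4, we can join in polynomial time the endpoints of any polynomially bounded path of polynomial length along which some $y^{(k)}$ is spread.

*Proof of Theorem 3.* Let $\Omega_\delta$ consist of the states with all $x_{ik}\ge e^{-\Gamma}$ whose vector $y$ is outside the exceptional set of Lemma 3. These states satisfy $|Y|,|y|\le\Gamma$.

Under the uniform distribution on $\Omega$, the $y_i$ are independent with density $(m-1)x_{i1}(1-x_{i1})^{m-1}\le1$. The complement of $\Omega_\delta$ thus has relative volume at most $(Nm^2+1)e^{-\Gamma}\le\delta$.

Apply Lemma 3 to both given states. By reversibility, it suffices to join the two resulting states in polynomial time.

*Case $m=2$.* The spread vectors with a given order of the nodes form a convex set, within which Lemma 4 applies. By Proposition 1, the two orders to be joined agree on twins. One is therefore obtained from the other by at most $N^2$ exchanges of consecutive nodes that are not twins.

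Consider such a pair, with $y_i>y_j$. The partition joining only $i$ and $j$ is not equitable. Its space of class-constant vectors is spanned by $\mathbf 1$ and the indicators of the sets $U$ above the gaps other than the one between $i$ and $j$. For one such $U$, the vector $w=W\mathbf 1_U$ therefore has $|w_i-w_j|\ge N^{-2}$.

Move to a vector with the same order, with $y_i-y_j=\Gamma$ and all other gaps equal to $\Gamma^6$. Apply the pulse centered in the gap below $U$, with $t=-3\Gamma/(w_i-w_j)$. Since $|t|\le\Gamma^3$, it adds $tw$ to $y$, up to an error smaller than $1$. The result is spread, and only $i$ and $j$ have changed places.

*Case $m\ge3$.* Use $y$ and the columns $2,\dots,m-1$ of $Y$ as coordinates. The first column is the Lipschitz function
$$Y_{i1}=y_i+\log\Big(1+\sum_{2\le k<m}e^{Y_{ik}}\Big).$$
Shift the spread vector $y$ until $y\le0$. Keeping $y$ fixed, move to $Y_{i2}=-2\Gamma i$ and $Y_{ik}=0$ for $3\le k<m$. With these columns and any $y\le0$,
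$$-2\Gamma i-\log(2m)\le y^{(2)}_i\le-2\Gamma i,$$
so $y^{(2)}$ is spread. We can now move $y$ linearly to $0$. Both states have reached the same point in polynomial time, and reversibility completes the proof. ∎

Under (4), Theorem 3 also covers arbitrary targets in the closure of $\Omega$, including pure profiles. For $\varepsilon\in(0,1)$, the $\varepsilon$-neighborhood of a target has relative volume at least $\varepsilon^{N(m-1)}$. It therefore meets $\Omega_{\delta'}$ for $\delta'=\min\{\delta,\varepsilon^{Nm}\}$. All but a fraction $\delta$ of the states can be steered into that neighborhood in time polynomial in $N$, $\kappa$, $\log(1/\delta)$, and $\log(1/\varepsilon)$.

The parameter $\kappa$ reflects an actual speed limit. Under any schedule, the component of a column of $Y$ along a unit eigenvector with eigenvalue $\pm1/\kappa$ changes at rate at most $2/\kappa$.

**Example 2.** By [20, Theorem 1.7], the adjacency matrix of a uniformly random graph on $N$ nodes has least singular value at least $1/N$ with probability tending to $1$. In that event, $\kappa\le N^2$. The probability that the graph has twins is at most $N^22^{2-N}$. Thus almost all graphs satisfy (4), and on them the time in Theorem 3 is polynomial in $N$ and $\log(1/\delta)$.

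**Example 3.** A cycle of length $N\ge5$ has no twins, and its eigenvalues are $\cos(2\pi j/N)$. If $4$ does not divide $N$, then $\kappa\le N$. The same polynomial bound holds, although all nodes occupy identical positions in the network.

## V. Conclusion

We determined what a planner can achieve on a network of replicator dynamics by changing one shared payoff matrix. The reachable sets are described by equitable partitions and the range of the weight matrix. From almost every state, any strict NE of an unknown game can be selected by temporary gains, subject to the order of twins when $m=2$. On unweighted undirected graphs with nonsingular adjacency matrix, and for a known game, most admissible transfers take time polynomial in $N$ and $\kappa$ under bounded gains.

Several questions remain. First, the exponent in Theorem 3 is very large, and we have not extended that theorem to singular, weighted, or directed networks. Second, the tracking stage (5) satisfies $\int|G|\,dt\le2T$, but its peak gain and the measurement precision it needs can be exponential in $T$. We make no claim of robustness to measurement noise. Third, it would be useful to know how much of this control survives when the network is unknown, when only aggregate states are observed, or when the populations use other revision protocols.
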